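# From a Polymer Gas to Near-Optimal Routes: An Online Approximation Scheme and a Freezing Transition for Quadratic and Cubic Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing many communications through a shared network at least congestion cost is a hard optimization problem. Message-passing methods perform well on random instances but have no performance guarantee. We study bounded-degree expanders whose small subgraphs are almost forests, a class that includes random graphs with prescribed bounded degrees of at least three. The network has $N$ nodes and carries $M\sim\alpha N/\log N$ random source–destination pairs, and its costs are quadratic or cubic in the traffic. For every $\varepsilon>0$ we give a deterministic online algorithm that uses $O(N^2)$ operations and, with high probability, is within a factor $1+\varepsilon$ of the offline optimum. It runs Dijkstra's algorithm with tolls obtained from an auxiliary polymer gas. For random graphs with identical node costs we also determine the limiting free energy at every temperature. The system freezes at a positive temperature, as the random energy model does.

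## Introduction

Roads, railways and data networks become more expensive to use as their traffic grows. The best route for one user therefore depends on the routes of all the others. Yeung, Saad and Wong [1] modeled the routes as interacting polymers with pinned ends and derived a message-passing algorithm from the cavity method. They found that on sparse random networks the behavior is governed by the ratio of $M$ to $N/\log N$. When this ratio is of order one, so is the traffic at a typical node, and the indivisibility of routes affects the cost at leading order. Their iteration sometimes fails to converge, which they attributed to replica symmetry breaking.

This leaves open whether an efficient algorithm can reach the optimum, and whether the model has a glass transition. Later studies address related algorithmic questions by cavity calculations and experiments [2, 3]. The rigorous algorithms lose constant factors. Rounding a linear program gives a factor 2 for quadratic costs and 5 for cubic costs [4], and the greedy online rule gives larger constants [5]. Theorems on disjoint paths in random regular graphs and expanders reach the order $N/\log N$ without determining the constant [6, 7].

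Here we answer both questions for quadratic and cubic costs on bounded-degree random networks of minimum degree three. The optimum can be approached to any fixed accuracy in quadratic time. This holds even if every route must be fixed before the next request is seen. We also compute the free energy and show that it is constant below a positive critical temperature.

Several earlier ideas enter the proof. The lower bound compares the number of network states with the number of possible requests, following Shannon [8]. The upper bound uses the principle that a walk reaches a typical node once it has accumulated entropy $\log N$, as in the entropic mixing times of [9]. Routes are chosen to control a pessimistic estimator [10]. Decay of correlations is proved by exchanging alternating paths between two samples, a method developed for monomer–dimer systems [11, 12] and related to McQuillan's winding [13].

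## Model

Let $G$ be a simple connected graph on $N$ nodes, taken from a sequence with $N\to\infty$. Its degrees lie between 2 and a constant $\Delta$, and no two nodes of degree 2 are adjacent. We call $G$ a *sparse expander* if the following hold.

* **(N1)** For some fixed $c>0$, every set $S$ of at most $N/2$ nodes has at least $c|S|$ neighbors outside $S$.
* **(N2)** For every $\eta>0$ there is $a>0$ such that, for large $N$, every set $S$ of at most $aN$ nodes spans at most $(1+\eta)|S|$ edges.

A uniform random graph with prescribed degrees in $[3,\Delta]$ has both properties with probability tending to one (w.h.p.). For (N1) see [15]. Property (N2) is the usual first-moment estimate: the expected number of offending sets of size $s$ is at most $(C(s/N)^\eta)^s$.

There are $M\sim\alpha N/\log N$ communications, with $\alpha>0$ fixed. Their sources and destinations are independent and uniform in a given set of at least $N/C_0$ *terminal* nodes. A *routing* assigns to each communication a self-avoiding path between its endpoints. If $I_i$ paths visit node $i$, its cost is
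$$\mathcal H(I)=\sum_i\phi_i(I_i).\tag{1}$$
Each $\phi_i$ is a polynomial with nonnegative coefficients. For a common exponent $\gamma\in\{2,3\}$ we require
$$x^\gamma/C_0\le\phi_i(x)\le C_0x^\gamma\qquad(x=0,1,2,\dots).$$
The least cost of a routing is denoted by $E_{\min}$. The choice $\phi_i(x)=x^2$ is the congestion cost studied in [1].

Edge costs are included by placing a new node on every edge, which preserves (N1) and (N2) for a graph of minimum degree three. If the original nodes are free of charge, give them a small multiple of $x^\gamma$. This changes the optimum by an arbitrarily small fraction.

## Methods

### Theoretical Approach

We represent the traffic that has not yet arrived by a gas of polymers with free ends.

A gas configuration $X$ has $J_i$ numbered *passes* at each node $i$. Each pass selects two distinct edges at $i$ and has a *port* on each. On every edge, a partial matching joins ports at one end to ports at the other. The matched pairs are *bonds*. Unmatched ports are *free ends*, and $f(X)$ is their number. The passes thus form non-backtracking chains and loops.

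Fix a temperature $T$, an end weight $h\in(0,1)$ and an integer cutoff $K$. Put
$$w_i(x)=\theta(x)e^{-\phi_i(x)/T},\qquad \theta(x)=\prod_{j=0}^{x-1}(1-j/K),$$
so that $w_i(x)=0$ for $x>K$. In the presence of existing traffic $0\le I_i\le K$, the partition function is
$$Z(I)=\sum_X h^{f(X)}\prod_i\frac{w_i(I_i+J_i)}{J_i!}.\tag{2}$$
A node with $I_i=K$ is *saturated* and carries no gas. We write $\rho N$ and $\kappa N$ for the expected numbers of passes and free ends.

The *price* of a node set $S$ is
$$\omega(S)=\log Z(I)-\log Z(I+\mathbf 1_S).$$
Adding the nodes one at a time expresses it as a sum of *tolls*
$$-\log\mathbb E\left[\frac{w_i(I_i+J_i+1)}{w_i(I_i+J_i)}\right],\tag{3}$$
each evaluated with the earlier nodes already added to $I$.

The analysis rests on two facts. First, counting shows that $E_{\min}$ is essentially at least $T(M\log N-\log Z(0))$ for every $T$. Second, suppose that the gas has positive density and few free ends. Then almost every request has a route of price about $\log N$ or less, whatever the existing traffic.

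With $m$ requests remaining, we therefore track
$$U(T)=T\,[m\Lambda-\log Z(I)]-\zeta NT^2,\qquad V=\max_{T_-\le T\le T_+}U(T),\tag{4}$$
where $\Lambda=(1+\delta)^4\log N$ and $\delta,\zeta>0$ are small. Up to small errors, $V$ starts below $E_{\min}$ and ends above the cost incurred. The algorithm ensures that it never increases.

### Optimization Algorithm

Tolls are computed on balls of fixed radius $R$ in the universal covering tree of $G$. On a tree the gas is solved exactly by the recursion
$$\psi_{j\to i}(n)=\sum_J\frac{w_j(I_j+J)}{J!}\sum_{\text{edge choices}}B(n,n_{ji})\prod_{l\sim j,\ l\ne i}\psi_{l\to j}(n_{jl}),\tag{5}$$
$$B(n,n')=\sum_b\binom nb\binom{n'}b\,b!\,h^{n+n'-2b}.$$
Here $n_{jl}$ counts the ports of the $J$ passes on the edge $jl$. The computed toll of a step along a non-backtracking walk depends only on the last $R$ steps. A cheapest walk can therefore be found by Dijkstra's algorithm on $O(N)$ states.

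Start with $I=0$ and a small $h$. The constants, including a threshold $\xi$ and a radius $r$, are fixed in Section S6. While $m\log N\ge\varepsilon N$, serve each request $(s,t)$ as follows.

1. Estimate the maximizing temperature in (4), and estimate $\kappa$ at that temperature. If the estimate of $\kappa\log(1/h)$ exceeds $3\xi/4$, replace $h$ by $\sqrt h$ and repeat this step.
2. Find a cheapest non-backtracking walk that starts within distance $r$ of $s$ and ends within distance $r$ of $t$.
3. If its computed price is at most $(1+\delta)^2\log N$, accept it and increase $I$ by one on its node set. Join it to $s$ and $t$ by shortest paths, erase loops, and output the result.

All other requests use the *reserve rule*. Let $A_i$ be the traffic of the earlier reserve routes, which is not included in $I$. Choose a path that increases $\sum_iA_i^\gamma$ as little as possible.

## Results

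### Microscopic Solution: Near-Optimal Routes

**Theorem 1.** *Fix $\alpha,\varepsilon>0$. Consider sparse expanders with random requests and quadratic or cubic costs, as in the Model section. There is a deterministic online algorithm whose routing has cost at most $(1+\varepsilon)E_{\min}$ w.h.p. It knows $G$, the costs and $M$ in advance, and never alters a route. It uses $O(N\log N)$ arithmetic operations per request, and $O(N^2)$ in total. The implied constants depend on $\varepsilon$ and the model parameters.*

The probability is over the requests alone. The graph need not be random or regular, and the costs may vary between nodes. In particular, knowing the future requests has no value at leading order.

### Macroscopic Behavior: Freezing

The free energy per node of the routing problem is
$$F_N(T)=-\frac TN\log\sum_{\text{routings}}e^{-\mathcal H/T},\qquad F_N(0)=\frac{E_{\min}}N.$$

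**Theorem 2.** *Let $G$ be a uniform random graph with prescribed degrees in $[3,\Delta]$ whose empirical distribution converges. Let every node be a terminal and have the same quadratic or cubic cost $\phi$. Then the limit*
$$\Phi(T)=\lim_{K\to\infty}\lim_{h\to0}\lim_{N\to\infty}\frac1N\log Z(0)$$
*exists, the inner limit being in probability. The concave function $g(T)=T(\alpha-\Phi(T))$ has a largest maximizer $T_c\in(0,\infty)$. For every $T\ge0$, in probability,*
$$F_N(T)\longrightarrow\begin{cases}g(T),&T\ge T_c,\\ g(T_c),&T\le T_c.\end{cases}\tag{6}$$

Thus one function $\Phi$, independent of $\alpha$, determines the optimal cost at every traffic level. The limit (6) is constant up to $T_c$ and strictly decreasing afterwards, so it is not analytic at $T_c$. Below $T_c$ the entropy per node vanishes. This is the freezing transition of Derrida's random energy model [14].

## Discussion

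Congested routing on these networks has a frozen phase, yet a sequential algorithm approaches its ground-state energy. The two facts are compatible because the algorithm never equilibrates the pinned routes. It computes only with the free gas, whose correlations decay.

The algorithm differs from that of [1], and we make no claim about the convergence of their iteration. Our constants are very large and have not been optimized. We do not cover unbounded degrees, concave costs or other exponents $\gamma$. The restriction to $\gamma\in\{2,3\}$ comes from Lemma 3, which needs $\phi(x)+\phi(y)$ to be quadratic in $x$ when $x+y$ is fixed.

# SI Appendix

## S1. Elementary Bounds

In Sections S1 and S2, the constants $C,c$ depend only on the model parameters.

**Counting configurations.** Put $\mu(X)=\prod_i1/J_i!$. An edge with $n$ and $n'$ ports at its two ends has at most $2^{n+n'}\sqrt{n!\,n'!}$ partial matchings. At a node with $J$ passes, the port counts satisfy $n_e\le J$ and $\sum_en_e=2J$. Hence $\prod_en_e!\le(J!)^2$. Each pass has at most $\Delta^2/2$ choices of edges, so for every vector $J$,
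$$\sum_{X:\,J(X)=J}\mu(X)\le(2\Delta^2)^{\sum_iJ_i}.\tag{7}$$

**Adding traffic.** For nonnegative integer vectors, Hölder's inequality gives
$$\mathcal H(J+A)\le\mathcal H(J)+C\big(\|J\|_\gamma^{\gamma-1}\|A\|_\gamma+\|A\|_\gamma^\gamma\big).\tag{8}$$

**A reference routing.** Consider the lazy walk that crosses each incident edge with probability $1/(2\Delta)$. By (N1), its transition probabilities after $C\log N$ steps are all at least $1/(2N)$. Route each request by such a walk conditioned on its endpoints, and erase loops.

A given node lies on a given route with probability $O(\log N/N)$. The resulting loads $I^{\rm ref}_i$ are therefore dominated by binomial variables of bounded mean, and w.h.p. they are all at most $\log N$. The bounded-differences inequality, applied to $\sum_i\min(I_i^{\rm ref},\log N)^5$, shows that w.h.p.
$$\sum_i(I_i^{\rm ref})^5\le CN,\qquad cN\le E_{\min}\le E_0N\tag{9}$$
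for a constant $E_0$. The lower bound holds because almost all pairs are at distance at least $\frac12\log_\Delta N$.

**Short cycles.** Fix $n$. By (N2), for large $N$ no connected subgraph on at most $n$ nodes contains two cycles. The distances between cycles of bounded length therefore tend to infinity. Consequently, for fixed $R$, all but $o(N)$ balls of radius $R$ are trees.

## S2. Counting Routings

We first show that the cutoff $K$ loses little, even when almost no free ends are allowed.

**Lemma 1.** *For all $E_1,\tau>0$ there is $K_0$ such that, for large $N$, all $E\le E_1N$ and all $f_0$,*
$$\mu\{\mathcal H(J)\le E,\ f\le f_0\}\le e^{\tau N}\mu\{\mathcal H(J)\le E+\tau N,\ f\le f_0+1,\ \max_iJ_i\le K_0\}.$$

*Proof.* We delete the passes at overloaded nodes and reconnect the resulting ends.

*Expansion of the arc graph.* An *arc* is a directed edge of $G$. A *transition* leads from $(i,j)$ to $(j,l)$ with $l\ne i$. We claim that a set $\mathcal A$ of at most half the arcs has at least $c|\mathcal A|$ transitions leaving it, and at least $c|\mathcal A|$ entering it.

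Call a node *mixed* if some but not all of its incoming and outgoing arcs lie in $\mathcal A$. Mixed nodes separate those with all arcs in $\mathcal A$ from those with none. By (N1) there are at least $c|\mathcal A|$ mixed nodes.

At a node of degree at least three, the transitions connect all its arcs when directions are ignored. Such a node, if mixed, carries a transition across the cut. A mixed node of degree two either carries one or has a mixed neighbor. Finally, weighting each transition at $j$ by $1/(\deg j-1)$ gives a circulation. The numbers of transitions crossing in the two directions are thus within a factor $\Delta$ of each other. This proves the claim.

*Deletion.* Let $b>0$ be small, and take an integer $j_0\ge1+\log_2(1/b)$. Choose $j_1$ with $\sum_{j=j_0}^{j_1}b/j>2C_0E_1$. If $\mathcal H(J)\le E_1N$, then
$$\sum_j2^{j\gamma}\,|\{i:J_i>2^j\}|\le2C_0E_1N.$$
Hence for some $j\in[j_0,j_1]$, with $q=2^j$, the set $O=\{i:J_i>q\}$ has size at most $bN/(jq^\gamma)$. In particular,
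$$|O|\log(eN/|O|)\le CbN/q^\gamma,\qquad\sum_{i\in O}J_i\le C_0E_1bN.\tag{10}$$
Delete all passes at $O$, and call the result $Y$. This creates at most $\Delta q|O|$ free ends. Each points along an arc into $O$, with at most $q$ on any arc.

*Reconnection.* Split the new ends into two equal groups, leaving out at most one. The arcs of the first group are sources, and the reversed arcs of the second are sinks. Give every transition the integer capacity $Q=\lceil Cq\rceil$, and send flow from sources to sinks along shortest augmenting paths.

The net flow out of an arc set $\mathcal A$ is at most $q|\mathcal A|$ in absolute value. For large $C$, the residual graph therefore retains the above expansion with constant $c/2$. When $l$ units remain, the unused sources and sinks each occupy at least $l/q$ arcs. Growing balls from both sides gives an augmenting path of length at most $C\log(e\Delta Nq/l)$. The total flow on all transitions is thus at most $Cq|O|\log(eN/|O|)$.

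Decompose the flow into paths, discarding cycles. Turn each transition into a new pass, numbered after the existing ones, and bond these passes along the paths and to the paired ends. We obtain $X'$ with at most $f_0+1$ free ends. By (10), the numbers $A_i$ of added passes satisfy
$$A_i\le Cq,\qquad\sum_iA_i\le CbN/q,\qquad\sum_iA_i^\gamma\le CbN.$$
For small $b$, (8) gives the required cost bound. The loads are at most $K_0=C2^{j_1}$.

*Weights.* Specify $j$, the vector $J\mathbf 1_O$ and the vector $A$. Both vectors have sum $O(bN)$, so for small $b$ there are at most $e^{\tau N/2}$ specifications. A specification and $X'$ determine $Y$, and
$$\mu(Y)\le(Cq)^{\sum_iA_i}\mu(X')\le e^{CbN}\mu(X').$$
By the count behind (7), the configurations that reduce to $Y$ have total weight at most
$$\mu(Y)\,(2\Delta^2)^{\sum_{i\in O}J_i}\big(2^q\sqrt{q!}\big)^{\Delta|O|}\le e^{O(bN)}\mu(Y).$$
Taking $b$ small completes the proof. ∎

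Let $\mathcal N(E)$ be the number of routings of cost at most $E$.

**Lemma 2.** *Fix $E_1,\tau>0$. For all sufficiently large $K$, every fixed $h$ and large $N$,*
$$\mathbb E\,\mathcal N(E)\le N^{-M}Z(0)\exp\Big(\frac{E+\tau N}T+3\tau N\Big)\qquad(T>0,\ E\le E_1N).$$

*Proof.* Turn each route into a chain of passes, choosing the two outer ports by a fixed rule. There are $\prod_iJ_i!$ ways to number the passes. A numbered configuration, together with an ordering and orientation of its $M$ chains, determines the requests, the routing and the numbering. Each request list has probability at most $(C_0/N)^{2M}$. Therefore
$$\mathbb E\,\mathcal N(E)\le(C_0/N)^{2M}2^MM!\;\mu\{\mathcal H(J)\le E,\ f\le2M\}.\tag{11}$$
Apply Lemma 1, and take $K$ so large that $\theta(K_0)\ge e^{-\tau}$. Since $M!\le N^M$ and $(2C_0^2)^Mh^{-2M-1}=e^{o(N)}$, comparison with (2) gives the result. ∎

## S3. Locality of the Gas

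Fix $K$, $h$ and $[T_-,T_+]\subset(0,\infty)$. In this section we also allow infinite graphs in which all but finitely many nodes are saturated.

**Lemma 3.** *Suppose that two systems have the same graph, costs and traffic within distance $R+1$ of a node $v$. The laws of the numbers of passes and free ends at $v$ differ in total variation by at most*
$$3\Delta K\,(1+h^2/2K)^{1-R}.$$

*Proof.* Take independent samples $X,Y$ of the two systems. Condition on the totals $J_i(X)+J_i(Y)$ at all nodes within distance $R$ of $v$.

*Slots.* When $J+J'$ is fixed,
$$\phi_i(I_i+J)+\phi_i(I_i+J')=\text{const}+bT(J^2+J'^2)$$
for some $b\ge0$. For cubes this follows from $x^3+y^3=\frac12(x+y)\,[3(x^2+y^2)-(x+y)^2]$. The conditional weight at $i$ is therefore proportional to $p_Jp_{J'}$, where
$$p_J=\binom{K-I_i}{J}e^{-bJ^2}.$$

A theorem of Laguerre states that multiplying the coefficient of $z^J$ by $e^{-bJ^2}$, with $b\ge0$, preserves the property of having only real zeros; see [17]. Hence $\sum_Jp_Jz^J=\prod_{l=1}^{K-I_i}(1+a_lz)$ with all $a_l>0$.

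We may thus regard the passes as occupying a subset of $K-I_i$ *slots*, in increasing order, with weight $a_l$ for slot $l$. Both samples use the same slot weights. Each slot has one potential port on each incident edge, and an occupied slot has two active ports.

*The disagreement graph.* Form a graph on these ports. Include every bond that belongs to exactly one sample. In each slot, the number of ports active in exactly one sample is 0, 2 or 4. If it is 2, join them. If it is 4, match the two $X$-ports to the two $Y$-ports uniformly at random.

A port active in one sample has one slot edge and at most one bond. A port active in both has no slot edge and at most two bonds. The components are therefore paths and cycles.

Consider a component that stays within distance $R-1$ of $v$, and exchange the states of its ports between $X$ and $Y$. Every slot still has zero or two active ports in each sample. The exchange preserves the totals, the product of the weights, and the disagreement graph with its random matchings.

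If all components meeting $v$ stay within that distance, exchanging all of them is a measure-preserving involution that interchanges the two states at $v$. It remains to bound the probability that one of them reaches distance $R$.

*Length of a component.* Choose a port at $v$ and an initial edge type: slot edge, $X$-bond or $Y$-bond. There are at most $3\Delta K$ choices. Follow the component until it ends or closes. Let $\pi_n$ be the probability of crossing at least $n$ bonds.

For $2\le n\le R$, erase the $n$th bond from the sample containing it. This multiplies the weight by $h^2$, and the trail now ends after exactly $n-1$ bonds. The map is at most $2K$-to-one, because it is inverted by naming the sample and the far slot. Thus
$$h^2\pi_n\le2K(\pi_{n-1}-\pi_n).$$
Iteration and a union bound finish the proof. ∎

We record three consequences, all uniform in $I$ and in $T\in[T_-,T_+]$.

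1. Deleting the passes at a node is a boundedly many-to-one map that multiplies the weight by at least $h^{2K}$. Hence $\mathbb P(J_i=0)$ is bounded below. Tolls at unsaturated nodes are therefore bounded above. By (3) they are at least $c_0=1/(C_0T_+)$.
2. We have
$$\log Z(I)=\sum_i\log w_i(I_i)-\sum_i\log\mathbb P(J_i=0\mid J_j=0\text{ for all }j<i).\tag{12}$$
Conditioning on $J_j=0$ is the same as saturating $j$. By Lemma 3, each toll, each term of (12) and each node's contribution to $\kappa$ can be computed to any fixed accuracy from a ball of fixed radius.
3. These finite-ball approximations are uniformly Lipschitz in $T$. Tolls, $\kappa$ and $N^{-1}\log Z$ are therefore equicontinuous in $T$.

## S4. Prices on the Covering Tree

Lift the costs and traffic to the universal covering tree. A non-backtracking walk $W$ lifts to a self-avoiding path. Its *tree price* $\tilde\omega(W)$ is the limit of the price of this path when the nodes outside a growing ball are saturated. The limit exists by Lemma 3. Since tolls are at least $c_0$, the computed price approximates $\tilde\omega$ within any prescribed factor once $R$ is large. Write $u=\log(1/h)$.

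**Lemma 4.**

*(a) Let $W$ be obtained by concatenating non-backtracking walks $W_1,W_2$ and cancelling backtracks. Then*
$$\tilde\omega(W)\le\tilde\omega(W_1)+\tilde\omega(W_2)+4Ku+2K\log(K+1).$$

*(b) If a non-backtracking walk $W$ has length $O(\log N)$ and node set $S$, then $\omega(S)\le\tilde\omega(W)+o(\log N)$.*

*Proof.* We may assume that the walks avoid saturated nodes.

(a) Prices are monotone under inclusion. The lift of $W$ either lies in the lift of one $W_i$, or splits at an edge $e$ into a part $P$ of $W_1$ and a part $P'$ of $W_2$.

Work in a finite part of the tree, and let $Z^e$ be the partition function with no bonds on $e$. Erasing those bonds shows that $Z^e\le Z\le dZ^e$, where $d=(K+1)^Kh^{-2K}$. Also, $Z^e$ factorizes over the two sides of $e$. Hence
$$Z(I+\mathbf 1_P+\mathbf 1_{P'})\,Z(I)\ge d^{-2}\,Z(I+\mathbf 1_P)\,Z(I+\mathbf 1_{P'}),$$
which gives (a).

(b) Fix $R$. Take the union of the induced balls of radius $R$ around the nodes of $W$. Repeatedly delete leaves other than the endpoints of $W$. The remaining graph contains $W$, has $O(\log N)$ nodes and has at most two leaves. By (N2), only $o(\log N)$ of its nodes have degree at least three.

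So all but $o(\log N)$ nodes $v\in S$ are farther than $R+1$ from these branch points and from both endpoints. The ball around such a $v$ is a tree. Whenever $W$ enters it, $W$ traverses the whole of a single path through $v$. At the first visit to $v$, the previously visited nodes of the ball are therefore exactly the last $R$ nodes of the walk.

By Lemma 3, the tolls in $G$ and in the tree at this visit differ by an amount exponentially small in $R$. The exceptional nodes contribute $o(\log N)$, and repeat visits contribute nothing to $\omega(S)$. Let $N\to\infty$ and then $R\to\infty$. ∎

## S5. Existence of Cheap Routes

Say that a non-backtracking walk *serves* $(s,t)$ if its endpoints are within distance $r$ of $s$ and $t$, respectively. It yields a route as in step 3 of the algorithm.

**Lemma 5.** *Fix $K,T_\pm,\rho_0,\delta>0$. There are $\xi,u_0>0$ such that, for every fixed $h$ with $u\ge u_0$, there is $r$ with the following property for large $N$. Let $I$ and $T\in[T_-,T_+]$ be arbitrary subject to $\rho\ge\rho_0$ and $\kappa u\le\xi$.*

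*(a) All but a fraction $\delta$ of terminal pairs are served by a walk of tree price at most $(1+\delta)\log N$.*

*(b) Fix an integer $n\ge0$. All but a fraction $\delta$ of terminal pairs have at least $N^{n/2-o(1)}$ distinct routes, each arising from a serving walk of tree price at most $(1+\delta)(1+n/2)\log N$.*

*Proof.* Put $k=\lceil b_0u\rceil$ and $\xi=\rho_0/(8b_0)$. We take $b_0$ large in terms of $K,c_0,\delta$, and then take $u_0$ large.

*Step 1: segments of the gas.* A *block* is a directed self-avoiding path on $k$ nodes, each of which has a tree as its ball of radius $R'$. Here $R'\ge k$ is fixed so large that $\tilde\omega(P)\le\omega(P)+1$ for every block $P$.

Let $\lambda(P)$ be the expected number of sequences of consecutively bonded passes along $P$. It is invariant under reversal. Each free end prevents at most $k$ passes from starting such a sequence in a chosen direction, and each pass lies in at most $2k$ sequences. Only $o(N)$ passes are near short cycles. Thus
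$$\sum_P\lambda(P)\ge(\rho-k\kappa-o(1))N\ge\frac{\rho_0N}2,\qquad\sum_{P\ni i}\lambda(P)\le2kK.\tag{13}$$

Removing one such sequence gives a configuration for the traffic $I+\mathbf 1_P$. The choices of pass numbers cancel against the factorials in (2). To restore the sequence, we choose an outer edge at each end. The outer port is then either free or bonded to one of at most $K$ free ends. Hence
$$\lambda(P)\le\Delta^2(h+K/h)^2e^{-\omega(P)}.\tag{14}$$

*Step 2: a uniform family.* Discard blocks with $\lambda(P)<\rho_0\Delta^{-k}/4$. Their total weight is at most $\rho_0N/4$. Sort the others into at most $k^2$ classes $e^{-L-1}<\lambda(P)\le e^{-L}$, with $L$ an integer. By (13), some class has at least $Ne^L/k^3$ blocks, and at most $D_1=k^2e^L$ of them contain any given node.

By (14), the tree price of a block in this class, plus the error term of Lemma 4(a), is at most $L+8Ku$. In particular, $L\ge c_0k-8Ku$. Put $\Gamma=e^L/k^{12}$. Our choice of $b_0$ and $u_0$ gives $\Gamma>1$ and
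$$L+8Ku\le(1+\delta/2)\log\Gamma.\tag{15}$$

Whenever a node starts a positive number of remaining blocks, but fewer than $e^L/(4k^3)$, discard those blocks and their reversals. At most half the class is discarded. The remaining endpoints form a set $\mathcal C$ of at least $N/(2k^5)$ nodes. Each starts at least $D=\lceil e^L/(4k^3)\rceil$ blocks that end in $\mathcal C$. We use only these blocks from now on.

*Step 3: growth.* There is a constant $a>0$ with the following property.

> If $S\subseteq\mathcal C$, $|S|\le aN$, and $F$ is a node set with $|F|\le a|S|$, then blocks starting in $S$ and avoiding $F$ have at least $\Gamma|S|$ distinct final nodes.

Choose $D$ blocks from each node of $S$. Their union has at most $kD|S|$ nodes. Apply (N2) to its components with $\eta=1/(8kD_1)$. After deleting at most $\eta kD|S|$ edges, each component has at most one cycle.

These deletions destroy at most $D|S|/8$ blocks. If $a\le1/(8D_1)$, at most as many blocks meet $F$. At least half the nodes of $S$ therefore retain $D/2$ or more blocks each.

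Orient the remaining edges so that each node has at most one outgoing edge. A self-avoiding path then follows the arrows up to an *apex* and runs against them afterwards. Given either endpoint of a block, there are at most $k$ possible apexes.

Each retained source can thus select an apex used by at least $D/(2k)$ of its blocks. These blocks have distinct final nodes, because the ball around the source is a tree. An apex is selected by at most $2kD_1/D\le8k^6$ sources, so at least $|S|/(16k^6)$ apexes are selected. A final node is counted for at most $k$ apexes. The number of final nodes is therefore at least
$$\frac{|S|}{16k^6}\cdot\frac D{2k}\cdot\frac1k\ge\Gamma|S|.$$

*Step 4: proof of (a).* Start from any $x\in\mathcal C$ and iterate Step 3 with $F$ empty. Sequences of at most $\log N/\log\Gamma+1$ blocks reach more than $aN$ nodes. By Lemma 4(a) and (15), the reduced walks have tree price at most $(1+\delta)\log N$.

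By (N1), we can choose $r$ so that every set of at least $\min(a,1/(2k^5))N$ nodes is within distance $r$ of all but a fraction $\delta/4$ of the terminals. Apply this to $\mathcal C$ to choose $x$ near $s$. Then apply it to the set reached from $x$.

*Step 5: proof of (b).* We insert $n$ waypoints. Put $p=\lceil\log^2N\rceil$, and choose $j=O(\log\log N)$ with $\Gamma^j\ge2p$. From $z_0=x$, sequences of $j$ blocks reach at least $p$ nodes. Call $p$ of them the *tips* of $z_0$.

Suppose that a walk from $s$ to $z_l$ has been chosen, together with $p$ tips of $z_l$. Let $F_l$ be the node set of the walk. It has size $O(\log N)$, so Step 3 applies to the tips with $F=F_l$.

Avoiding $F_l$, grow from the tips to a set $S$ of $\lfloor\sqrt N\rfloor$ nodes. This takes at most $\log N/(2\log\Gamma)+1$ blocks. A further $j$ blocks, also avoiding $F_l$, reach at least $2p|S|$ nodes. Each node of $S$ reaches at most $D_1^j=N^{o(1)}$ of them. Hence at least $N^{1/2-o(1)}$ nodes of $S$ reach $p$ or more. Any of these can be taken as $z_{l+1}$, with $p$ of the nodes it reaches as tips.

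This gives $N^{n/2-o(1)}$ lists $(z_1,\dots,z_n)$. For each list, grow from the last tips to more than $aN$ nodes while avoiding $F_n$. All but a fraction $\delta/4+o(1)$ of destinations are within distance $r$ of this set and farther than $r$ from $F_n$. By averaging, all but a fraction $\delta/2+o(1)$ of destinations have this property for at least half the lists. The prices are bounded as in Step 4.

After the $j$ blocks following $z_l$, the walk never meets $F_l$ again. Every $s$–$t$ path using its edges must therefore meet those $j$ blocks, and so passes within distance $O(\log\log N)$ of $z_l$. A route of length $O(\log N)$ can thus arise from only $N^{o(1)}$ lists. ∎

## S6. Proof of Theorem 1

We show that the cost is at most $E_{\min}+o_\varepsilon(1)N$, where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$. By (9), this suffices after rescaling $\varepsilon$.

**Parameters.** Take $\varepsilon<1/2$ and choose the following in order.

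1. Put $T_+=8(E_0+1)/\varepsilon$ and $\zeta=\varepsilon/T_+^2$.
2. Choose $T_-\le\varepsilon$ with $\sum_{J\ge0}(2\Delta^2)^Je^{-J/(C_0T_-)}\le e$.
3. Choose $\delta\le\varepsilon$ with $T_+\alpha((1+\delta)^4-1)\le\varepsilon/2$.
4. Choose $\tau$ with $\tau(1+3T_+)<\varepsilon/2$, and any $K$ large enough for Lemma 2 with $E_1=E_0$.
5. Choose $\rho_0$ as in the density argument below, and take $\xi,u_0$ from Lemma 5.

The initial $h$ is specified below. It will pass through only finitely many values, so one radius $r$ serves for all of them.

Let $T^*$ be the exact maximizer in (4). The function $-T\log Z$ is concave in $T$, so
$$U(T)\le V-\zeta N(T-T^*)^2.\tag{16}$$
By Section S3 and (16), a fixed temperature grid and a fixed radius $R$ locate $T^*$ to any prescribed accuracy. Choose them so that the estimate of $\kappa u$ is within $\xi/4$ of its value at $T^*$, and computed prices are within a factor $1+\delta$ of tree prices at $T^*$. The local computations take $O(N)$ operations per request, and Dijkstra's algorithm takes $O(N\log N)$.

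**Initial and final values.** Lemma 2, Markov's inequality and (9) give, w.h.p.,
$$E_{\min}\ge\max_{T_-\le T\le T_+}T(M\log N-\log Z(0))-\varepsilon N.$$
The right side is at most $E_0N$, since otherwise Lemma 2 at $E=E_0N$ would contradict (9). The initial potential $V_0$ therefore satisfies
$$V_0\le E_{\min}+2\varepsilon N\ \text{ w.h.p.},\qquad V_0\le(E_0+1)N.\tag{17}$$

In the other direction, $\phi_i(I_i+J_i)\ge\phi_i(I_i)+\phi_i(J_i)$. With (7), this gives $\log Z(I)\le-\mathcal H(I)/T_-+N$ at temperature $T_-$. Thus at all times
$$V\ge\mathcal H(I)-2\varepsilon N.\tag{18}$$

**Serving a request does not increase $V$.** A reserve route only decreases $m$. An accepted walk has tree price at most $(1+\delta)^3\log N$ at $T^*$, and so has length $O(\log N)$. If $S$ is its node set, $U(T)$ changes by $T(\omega(S)-\Lambda)$. This change is $O(\log N)$, uniformly in $T$.

By (16), the new maximizer is $T^*+o(1)$. Lemma 4(b) and the equicontinuity of tolls give
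$$\omega(S)\le(1+\delta)^3\log N+o(\log N)\le\Lambda$$
at that temperature. Hence $V$ does not increase.

**The end weight changes boundedly often.** Replacing $h$ by $\sqrt h$ increases $Z$ at every temperature. When this is done, $\kappa u\ge\xi/2$ at $T^*$. By Jensen's inequality, $\log Z$ increases there by at least $\kappa uN/2\ge\xi N/4$.

For every $h$, the derivative of $\log Z$ in $T$ lies in $[0,C_0K^\gamma N/T_-^2]$. The increase is therefore at least $\xi N/8$ within distance $d_0=\xi T_-^2/(8C_0K^\gamma)$ of $T^*$. Using (16) outside that range, we see that $V$ falls by at least $c_1N$, where
$$c_1=\min(T_-\xi/8,\ \zeta d_0^2).$$

This constant does not depend on $h$. By (17) and (18), there are at most $n_0=\lceil(E_0+2)/c_1\rceil$ changes. Start with any fixed $h$ such that $u\ge2^{n_0}u_0$. Then $u\ge u_0$ throughout, and $\kappa u\le\xi$ whenever step 2 is reached.

**The gas has positive density.** Put $\mathcal S=\log Z+\mathbb E\mathcal H(I+J)/T$. Then
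$$U=\mathbb E\mathcal H(I+J)+T(m\Lambda-\mathcal S-\zeta NT),\qquad U'=m\Lambda-\mathcal S-2\zeta NT.$$
Since $h,\theta\le1$, we have $\mathcal S\le\mathbb E\log(\mu(X)/\mathbb P(X))$. Jensen's inequality and (7) give, for $0<z<1/(2\Delta^2)$,
$$\mathcal S/N\le\rho\log(1/z)-\log(1-2\Delta^2z).$$
Choose $z$ and then $\rho_0$ so that $\rho<\rho_0$ implies $\mathcal S\le\varepsilon N/4$.

Suppose that $m\log N\ge\varepsilon N$ and $\rho<\rho_0$ at $T^*$. Then $U'(T^*)\ge\varepsilon N/2$, so $T^*=T_+$. It follows that $V\ge T_+\varepsilon N/2=4(E_0+1)N$, contradicting (17).

Lemma 5(a) therefore applies whenever step 2 is reached. The next request is independent of the current state, so it is accepted with conditional probability at least $1-\delta$. W.h.p. only $O(\varepsilon M)$ requests use the reserve rule, including those at the end.

**The remaining traffic.** Let $A^*$ be the traffic that the reference routing of Section S1 assigns to the reserve requests. Then $\sum_iA_i^*=O(\varepsilon N)$. The Cauchy–Schwarz inequality and (9) give $\sum_i(A_i^*)^\gamma=O(\sqrt\varepsilon N)$.

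As in [5], compare each greedy choice with the corresponding reference route. The final reserve traffic $A$ satisfies
$$\sum_iA_i^\gamma\le\sum_iA_i^*\big[(A_i+1)^\gamma-A_i^\gamma\big]\le7\sum_iA_i^*(A_i^{\gamma-1}+1).$$
Young's inequality gives $\sum_iA_i^\gamma=O(\sqrt\varepsilon N)$.

The paths joining accepted walks to their terminals load a node by at most the number of request endpoints within distance $r$. The sum of the $\gamma$th powers of these numbers has expectation $O(M)=o(N)$.

By (8), (18) and the monotonicity of $V$, the total cost is w.h.p. at most
$$V_0+o_\varepsilon(1)N.\tag{19}$$
Together with (17), this proves Theorem 1. ∎

## S7. Proof of Theorem 2

**Existence of $\Phi$.** Average (12) over a uniformly random ordering of the nodes. By Lemma 3, $N^{-1}\log Z(0)$ is then uniformly approximated by averages of functions of fixed-radius balls. The frequencies of these balls converge in probability in the random graph. Hence there is a limit $\Phi_{K,h}(T)$.

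This limit is nondecreasing in $K$ and in $h$. By (7),
$$0\le\Phi_{K,h}(T)\le\log\sum_{J\ge0}(2\Delta^2)^Je^{-\phi(J)/T}<\infty.$$
So $\Phi$ exists, and $\Phi(T)\to0$ as $T\to0$. Since $T\log Z$ is convex, all three limits are uniform on compact temperature intervals, and $g$ is concave.

Put $e(\alpha)=\sup_{T>0}T(\alpha-\Phi(T))$. Lemma 2 and (9) show that it is finite for every $\alpha$. Now $g$ is positive for small $T$ and tends to zero as $T\to0$. Also $g(T)\le e(2\alpha)-\alpha T\to-\infty$ as $T\to\infty$. Thus $0<T_c<\infty$.

**Lower bound on $F_N$.** Let $T'=\max(T,T_c)$. For fixed $x$ and $\tau>0$, Lemma 2 and Markov's inequality give, w.h.p.,
$$\mathcal N(xN)\le\exp\Big(N\,\frac{x-g(T')}{T'}+\tau N\Big).\tag{20}$$
In particular, $E_{\min}\ge(g(T')-o(1))N$. This is the required lower bound for $T=0$.

For $T>0$, the count behind (11), together with (7), gives $\mathbb E\sum e^{-\mathcal H/(2T)}\le e^{O(N)}$. Routings of cost above $E_1N$ are therefore negligible when $E_1$ is a large constant. Apply (20) on a fine grid below $E_1$. Since $T\le T'$,
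$$\frac1N\log\sum_{\text{routings}}e^{-\mathcal H/T}\le\max_{x\ge g(T')}\Big[\frac{x-g(T')}{T'}-\frac xT\Big]+o(1)=-\frac{g(T')}T+o(1).$$

**Upper bound on $F_N$.** Fix $\sigma\ge0$. Assign bounded nonnegative integers $n_\nu$ to the requests so that $\frac12\sum_\nu n_\nu\log N=\sigma N+o(N)$. Give request $\nu$ the budget $(1+n_\nu/2)\Lambda$, and replace $m\Lambda$ in (4) by the sum of the remaining budgets. Choose the parameters of Section S6 for traffic level $\alpha+\sigma$. For large $K$ and a small initial $h$,
$$V_0\le(e(\alpha+\sigma)+2\varepsilon)N.$$

Run the procedure with one change. When a request has the routes provided by Lemma 5(b) with $n=n_\nu$, choose one of them uniformly and update $I$ by an associated walk. Otherwise use the reserve rule. Each chosen walk is within its budget by a fixed factor, so the argument of Section S6 again gives (19). It also shows that w.h.p. all but $O(\varepsilon M)$ requests receive a random choice.

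Given the requests, any such sequence of choices has probability at most $\exp(-(\sigma-o_\varepsilon(1))N)$. Different sequences give different routings, since they differ in the route at their first differing choice. Therefore, w.h.p., there are at least $\frac12\exp((\sigma-o_\varepsilon(1))N)$ routings of cost at most $(e(\alpha+\sigma)+o_\varepsilon(1))N$. Letting $\varepsilon\to0$ gives
$$F_N(T)\le e(\alpha+\sigma)-T\sigma+o(1).$$

For $T\le T_c$, take $\sigma=0$, which gives $g(T_c)$. For $T>T_c$, take $-\sigma$ to be the slope of a supporting line to $g$ at $T$. Then $\sigma>0$ and
$$e(\alpha+\sigma)=\sup_{T''>0}\,[g(T'')+\sigma T'']=g(T)+\sigma T,$$
which gives $g(T)$. This proves (6). ∎
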